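# A Short Proof of the Storage–Bandwidth Tradeoff for Functional Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*—A file is spread over $n$ nodes so that any $k$ of them can recover it, and each failed node is replaced using data from any $d$ survivors. Dimakis, Godfrey, Wu, Wainwright and Ramchandran determined the optimal tradeoff between storage and repair bandwidth when the replacement need not be a copy of the lost node. Their proof bounds the cuts of a graph that records all past repairs and then invokes the multicast theorem of network coding.**

**We give a short, self-contained proof of the whole tradeoff. Achievability follows from one observation: if every transmitted or stored symbol is chosen greedily, then a lower bound on the dimension spanned by each set of at most $k$ nodes survives every repair. The proof uses no flows, paths or determinants. It yields linear codes that tolerate an unlimited number of repairs over any finite field with at least $\sum_{s<k}\binom{n-1}{s}$ elements. Points with rational size ratios are attained exactly, and the others up to rounding to whole symbols.**

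## I. Introduction

A storage system that outlives its hardware must keep rebuilding the redundancy that failures destroy. With an erasure code, the obvious way to rebuild one node is to download the entire file. Dimakis et al. [1] showed that much less communication can suffice, and they found exactly how much is needed for each amount of storage. Their theorem concerns *functional repair*: the new node may differ from the old one, provided that the file remains recoverable through all later failures.

The difficult half of the theorem is the existence of the codes. The $(4,2)$ example of [1] already shows how we will establish it. A file has four symbols, each of four nodes stores two linear combinations of them, and any two nodes determine the file. Node 4 fails, and each survivor may send one symbol to the newcomer.

Consider a reader who holds node 1, and so knows two dimensions out of four. Node 2 can send a symbol that is new to this reader, because nodes 1 and 2 together span four dimensions. The reader would then know three. Node 3 can also send a new symbol, because nodes 1 and 3 span four dimensions, which do not fit inside three. The download therefore contains both dimensions that the reader lacks, and the newcomer can store them. The same choices must also serve a reader who holds node 2 or node 3. But at each choice a reader rules out at most one proper subspace, and over a large enough field these subspaces cannot cover all the options.

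In this paper we show that this reasoning proves the general theorem. For a reader holding $s$ nodes, a helper outside that set can run out of new symbols only when the reader already knows as much as $s+1$ old nodes do, and at that point nothing more is required. The proof examines a single repair and never refers to earlier ones.

Section II reviews the existing proofs and identifies the ideas we borrow. Section III gives the model and the theorem. Section IV compares the arguments, and the Appendix contains the complete proof.

## II. Background and Related Work

### A. Proofs through network coding

In [1], the history of the system is represented by an information flow graph. The minimum cuts of all such graphs are bounded, and linear codes are obtained from the multicast theorem [2], [3]. The field supplied by this argument depends on the number of repairs.

Unlimited repairs over a fixed field were treated by Wu, Dimakis and Ramchandran [4] and by Wu [5]. Wu's proof is the closest general predecessor of ours, and the plan of maintaining an invariant by induction over repairs comes from this line of work. His invariant is the nonvanishing of a family of determinants, formed by taking prescribed numbers of symbols from the nodes. A path-weaving procedure shows that each determinant can be kept nonzero, and the Schwartz–Zippel lemma satisfies all of them together. Ahmad and Wang [6] adapt the method to a model with helper selection.

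Gao and Shum [7], [8] use linkings in signal-flow graphs to attain the corner points of the tradeoff with helpers that merely forward stored symbols. This is a stronger property than we seek. Their constructions take $d=n-1$ or select the helpers by a prescribed rule.

### B. Storage codes as subspaces

Describing a node by a subspace is standard; see [9], [10]. For $k=d=n-1$ and one symbol per helper, Hollmann and Poh [10] and Hollmann [11] construct codes from configurations whose sums have prescribed dimensions. Our invariant is an inequality version of that condition, for general parameters. Mital et al. [12] give sufficient invariant conditions on subspaces for broadcast repair, with a scheme that meets them with high probability.

The converse also has a known proof without graphs, by the chain rule for entropy; see Shah et al. [13] and [8, Lemma 10]. Our Lemma 1 is that argument in counting form, applied to the failure pattern of [1].

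### C. Greedy choice of coding vectors

Choosing a vector outside a list of subspaces is a basic step in the construction of network codes [3], [14]. In broadcasting, such a vector is called *innovative*, and one exists whenever the field has at least as many elements as there are receivers; see, e.g., [15]. Our Lemma 2 iterates this fact.

What we add to these ingredients is Lemma 3. It shows that the dimension bounds alone are preserved by greedy repair, for all parameters and all helper sets. We are not aware of an earlier proof of the tradeoff along these lines.

## III. Analysis

### A. Storage Model

Fix integers $1\le k\le n$ and $1\le d\le n-1$, and label the nodes by $[n]=\{1,\dots,n\}$. In a *code of sizes $(m,a,b)$*, measured in $q$-ary symbols, the file takes $q^m>1$ values and the content of each node takes at most $q^a$ values. The source sets the initial contents and then leaves.

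In a *repair*, an arbitrary node $v$ fails and an arbitrary set of $d$ other nodes act as helpers. Each helper sends a function of its content that takes at most $q^b$ values. The newcomer inherits the label $v$ and stores a function of these messages. Any $k$ nodes must determine the file, both initially and after every finite sequence of repairs.

The coding functions may depend on the failures and helper sets so far, including the current ones, but not on the file. As in [1], their description is not counted as storage or bandwidth. A code is *linear* if the file is a vector over $\mathbb F_q$ and all these functions are linear.

Following [1], we write $\mathcal M$ for the file size, $\alpha$ for the storage per node, $\beta$ for the download per helper, and $\gamma=d\beta$ for the repair bandwidth. These are positive real numbers, and only their ratios matter. The point $(n,k,d,\alpha,\gamma)$ is *feasible* if for every $\varepsilon>0$ some code satisfies

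$$\frac am\le\frac{\alpha}{\mathcal M}+\varepsilon,\qquad \frac bm\le\frac{\beta}{\mathcal M}+\varepsilon. \tag{1}$$

The $\varepsilon$ serves only to give a meaning to irrational ratios, since a linear code stores and sends whole symbols.

### B. Storage-Bandwidth Tradeoff

Write $x^+=\max\{x,0\}$, and define

$$C_s(a,b)=\sum_{i=0}^{s-1}\min\{a,(d-i)^+b\},\qquad N=\sum_{s=0}^{k-1}\binom{n-1}{s}\le 2^{n-1}. \tag{2}$$

The following is Theorem 1 of [1], with unlimited repairs and an explicit field size.

*Theorem 1:* In the model of Section III-A:

**(a)** The point $(n,k,d,\alpha,\gamma)$ is feasible, by codes of any kind, if and only if

$$C_k(\alpha,\beta)\ge\mathcal M. \tag{3}$$

**(b)** For any fixed prime power $q\ge N$, linear codes over $\mathbb F_q$ achieve every feasible point. If $\alpha/\mathcal M$ and $\beta/\mathcal M$ are rational, they achieve it with $\varepsilon=0$.

**(c)** Suppose $k\le d$. For $0\le i\le k-1$ put

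$$f(i)=\frac{2\mathcal Md}{(2k-i-1)i+2k(d-k+1)},\qquad g(i)=\frac{(2d-2k+i+1)i}{2d}.$$

Then (3) holds if and only if

$$\gamma\ge\gamma_{\min}=f(k-1)=\frac{2\mathcal Md}{2kd-k^2+k}$$

and $\alpha\ge\alpha^*(d,\gamma)$, where

$$\alpha^*(d,\gamma)=\begin{cases}\dfrac{\mathcal M}{k}, & \gamma\ge f(0),\\[2mm] \dfrac{\mathcal M-g(i)\gamma}{k-i}, & f(i)\le\gamma<f(i-1),\quad 1\le i\le k-1.\end{cases} \tag{4}$$

If $d<k$, the same formulas apply with $k$ replaced by $d$.

The proof is in the Appendix. Its main idea is to use every partial sum $C_s$ as a requirement on the code: for each $s\le k$, any $s$ nodes must span at least $C_s$ dimensions. The case $s=k$ is recoverability, and the smaller cases make the induction work.

### C. Special Cases: Minimum Storage and Minimum Bandwidth

Let $k\le d$. Both ends of the curve are obtained with one symbol per helper. The minimum-storage regenerating (MSR) point has sizes

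$$(m,a,b)=\big(k(d-k+1),\ d-k+1,\ 1\big).$$

Here $C_s=sa$ for $s\le k$, so our requirement is just the usual MDS property. The minimum-bandwidth regenerating (MBR) point has sizes

$$(m,a,b)=\Big(kd-\tbinom k2,\ d,\ 1\Big).$$

Here any $s\le k$ nodes must span at least $sd-\binom s2$ dimensions.

## IV. Evaluation

### A. Quantitative results

The sufficient field size $N$ depends only on $n$ and $k$, so one field serves the entire curve for the lifetime of the system. The table lists the values for four parameter sets used in [1].

| $(n,k,d)$ | MSR sizes | MBR sizes | $N$ | A sufficient field |
|---|---|---|---|---|
| $(4,2,3)$ | $(4,2,1)$ | $(5,3,1)$ | 4 | $\mathbb F_4$ |
| $(10,5,9)$ | $(25,5,1)$ | $(35,9,1)$ | 256 | $\mathbb F_{2^8}$ |
| $(14,7,13)$ | $(49,7,1)$ | $(70,13,1)$ | 4096 | $\mathbb F_{2^{12}}$ |
| $(15,10,14)$ | $(50,5,1)$ | $(95,14,1)$ | 14913 | $\mathbb F_{2^{14}}$ |

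### B. Qualitative comparison

We compare our achievability argument with the two earlier ones that cover all parameters and arbitrary helper sets.

| | Dimakis et al. [1] | Wu [5] | This paper |
|---|---|---|---|
| Object tracked | Graph of all repairs | Determinants of selections of symbols | Dimensions of sets of nodes |
| Combinatorial step | Bound on every cut | Path weaving | Count of the helpers outside a set |
| Existence of coefficients | Linear multicast theorem | Schwartz–Zippel lemma | $q$ proper subspaces do not cover a space |
| Repairs over one field | Bounded | Unlimited | Unlimited |

The saving comes from never specifying *which* symbols of a set of nodes are independent. An invariant that names those symbols requires a procedure for exchanging the newcomer's symbols against those of its helpers. A dimension bound lets one whole helper stand in for the newcomer, so no such procedure is needed. The initial encoding also needs no separate argument, because the repair lemma produces it.

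The construction is not designed for efficiency. Each deterministic choice consults $N$ subspaces, and $N$ can be exponential in $n$. Random choices avoid this work at the cost of a failure probability, which we bound at the end of the Appendix.

## V. Conclusions

The storage–bandwidth tradeoff for functional repair follows from two counts. In the converse, a newcomer adds at most $\min\{a,(d-s)^+b\}$ symbols to $s$ suitably chosen nodes. In the construction, greedy repair keeps every set of at most $k$ nodes at or above the corresponding partial sum. We make no claim that the field size is the smallest possible, and the construction does not provide exact repair.

## VI. Appendix

This section proves Theorem 1 without using any result from the references. We abbreviate $C_s=C_s(a,b)$ and begin with the converse.

*Lemma 1:* Every code of sizes $(m,a,b)$ satisfies $m\le C_k$.

*Proof:* For $i=0,\dots,k-1$ in turn, let node $i+1$ fail, and include nodes $1,\dots,\min\{i,d\}$ among its helpers. Let $X_{i+1}$ be its new content. Once $X_1,\dots,X_i$ are fixed, at most $(d-i)^+$ of the messages in this repair can vary. Hence $X_{i+1}$ has at most $q^{\min\{a,(d-i)^+b\}}$ possible values. The tuple $(X_1,\dots,X_k)$ therefore takes at most $q^{C_k}$ values, and it determines the file. ∎

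For the construction, fix positive integers $a,b$ and a prime power $q\ge N$, and set $m=C_k$. All subspaces below lie in $\mathbb F_q^m$. The next lemma is the greedy choice.

*Lemma 2:* Given a subspace $U$, a list of at most $q$ subspaces, and an integer $t\ge0$, there is a subspace $B\subseteq U$ with $\dim B\le t$ such that every $W$ in the list satisfies

$$U\subseteq W+B\qquad\text{or}\qquad\dim(W+B)=\dim W+t.$$

*Proof:* For $t=0$ take $B=0$. Suppose $B$ works for $t$, and consider the listed $W$ with $U\not\subseteq W+B$. If there are none, $B$ also works for $t+1$. Otherwise the corresponding spaces $U\cap(W+B)$ are at most $q$ proper subspaces of $U$. Their union has at most $1+q(|U|/q-1)<|U|$ elements, so some $u\in U$ lies outside all of them. Then $B+\langle u\rangle$ works for $t+1$. ∎

For subspaces $V_1,\dots,V_n$ and $S\subseteq[n]$, write $V_S=\sum_{i\in S}V_i$. Call the tuple $(V_1,\dots,V_n)$ *good* if

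$$\dim V_S\ge C_{|S|}\qquad\text{whenever } |S|\le k. \tag{5}$$

This definition puts no upper bound on $\dim V_i$. The key lemma says that a good tuple can always be repaired.

*Lemma 3:* Let $(V_1,\dots,V_n)$ be good, and let $v,h_1,\dots,h_d$ be distinct nodes. There are subspaces $B_j\subseteq V_{h_j}$ of dimension at most $b$, and a subspace $V'\subseteq B_1+\dots+B_d$ of dimension at most $a$, such that replacing $V_v$ by $V'$ gives a good tuple.

*Proof:* Let $S$ range over the $N$ subsets of $[n]\setminus\{v\}$ with fewer than $k$ elements. Put $R_0=0$. For $j=1,\dots,d$, obtain $B_j$ from Lemma 2 with $U=V_{h_j}$, $t=b$ and the list $(V_S+R_{j-1})_S$, and put $R_j=R_{j-1}+B_j$. Then obtain $V'$ from Lemma 2 with $U=R_d$, $t=a$ and the list $(V_S)_S$.

Only sets containing $v$ are affected by the replacement. So fix $S$, let $s=|S|$, and put $Y=V_S+V'$. We must show that $\dim Y\ge C_{s+1}$.

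- If $R_d\not\subseteq Y$, the choice of $V'$ gives $\dim Y=\dim V_S+a\ge C_s+a\ge C_{s+1}$.
- If $V_{h_j}\subseteq Y$ for some helper $h_j\notin S$, then $\dim Y\ge\dim V_{S\cup\{h_j\}}\ge C_{s+1}$, because the old tuple is good.
- Otherwise, the chain $V_S+R_0\subseteq\dots\subseteq V_S+R_d$ lies in $Y$, and every helper $h_j\notin S$ has $V_{h_j}\not\subseteq V_S+R_j$. By the choice of $B_j$, the dimension rises by $b$ at each such step $j$. At least $(d-s)^+$ helpers lie outside $S$, so $\dim Y\ge C_s+(d-s)^+b\ge C_{s+1}$. ∎

*Proposition 1:* For all positive integers $a,b$ and every prime power $q\ge N$, there is a linear code of sizes $(C_k,a,b)$ over $\mathbb F_q$.

*Proof:* The tuple with every $V_i=\mathbb F_q^m$ is good. Apply Lemma 3 to $v=1,\dots,n$ in turn, with any helpers. The result is a good tuple in which every space has dimension at most $a$, and we take it as the initial state.

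For a file $x\in\mathbb F_q^m$, node $i$ stores the products $u\cdot x$ for $u$ in a basis of $V_i$. It can then compute $u\cdot x$ for every $u\in V_i$. To repair a node, apply Lemma 3. Helper $h_j$ sends the at most $b$ products for a basis of $B_j$. From these the newcomer computes and stores the at most $a$ products for a basis of $V'$. The tuple thus stays good after any number of repairs. By (5), any $k$ nodes span $\mathbb F_q^m$ and so determine $x$. ∎

*Proof of Theorem 1:* The function $C_k(\cdot,\cdot)$ is continuous, nondecreasing in each argument, and homogeneous of degree one. If a point is feasible, Lemma 1 and (1) give

$$1\le C_k\Big(\frac am,\frac bm\Big)\le C_k\Big(\frac\alpha{\mathcal M}+\varepsilon,\frac\beta{\mathcal M}+\varepsilon\Big),$$

and letting $\varepsilon\to0$ yields (3).

Conversely, assume (3). For a positive integer $L$, apply Proposition 1 with $a=\lceil L\alpha/\mathcal M\rceil$ and $b=\lceil L\beta/\mathcal M\rceil$. The file size is $m=C_k(a,b)\ge L$, so (1) holds with $\varepsilon=1/L$. If both ratios are rational and $L$ is a common denominator, it holds with $\varepsilon=0$. This proves (a) and (b).

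Part (c) is the inversion of a piecewise linear function, as in [1]. If $d<k$ then $C_k=C_d$, so we may assume $k\le d$. In increasing order, the numbers $(d-s)\beta$ for $0\le s<k$ are

$$\lambda_i=(d-k+1+i)\gamma/d,\qquad 0\le i\le k-1,$$

and the first $i$ of them sum to $g(i)\gamma$. Set $\lambda_{-1}=0$ and $f(-1)=\infty$. Then

$$C_k(\alpha,\beta)=g(i)\gamma+(k-i)\alpha\qquad\text{for }\lambda_{i-1}\le\alpha\le\lambda_i, \tag{6}$$

and the value at $\alpha=\lambda_i$ is

$$\frac{\gamma}{2d}\big[(2k-i-1)i+2k(d-k+1)\big]=\frac{\mathcal M\gamma}{f(i)}.$$

As a function of $\alpha$, $C_k(\alpha,\beta)$ increases strictly from $0$ until $\alpha=\lambda_{k-1}$ and is constant afterwards. It therefore reaches $\mathcal M$ if and only if $\gamma\ge f(k-1)$. It first does so in $(\lambda_{i-1},\lambda_i]$ exactly when $f(i)\le\gamma<f(i-1)$, and by (6) this happens at $\alpha=(\mathcal M-g(i)\gamma)/(k-i)$. Since $g(0)=0$, this is (4). ∎

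*Remark (random coding):* Suppose that each helper sends $b$ independent, uniformly random linear combinations of its symbols, and that the newcomer stores $a$ such combinations of what it receives. This amounts to choosing each vector $u$ in Lemma 2 uniformly from $U$. Given the earlier choices, $u$ lies in one of the at most $N$ excluded subspaces with probability at most $N/q$. Starting from the initial state of Proposition 1, the tuple therefore stays good throughout any fixed sequence of $T$ repairs with probability at least $1-T(db+a)N/q$.
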